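# Dimension-Free Minimax Regularized Regret in Online Learning and Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with $K$ arms maximizes $\langle r_t,\pi\rangle-\eta^{-1}\psi(\pi)$ against adversarial rewards, where the convex regularizer $\psi$ is fixed. We determine its minimax regret jointly in $K$, $\eta$ and the horizon $T$ through one static modulus of $\psi$. The bounds agree up to a factor $O(\log^3K\cdot\log\log T)$ and a constant rescaling of $\eta$, with no additive terms. Under full information this holds for ***every*** convex regularizer. Under bandit feedback it holds whenever the arms are ***substitutes***, meaning that the conjugate of $\psi$ is submodular. This class contains every separable regularizer, hence every $f$-divergence to every reference policy, as well as hierarchical, random-utility and polymatroid regularizers. No smoothness, strong convexity or Legendre property is needed. Without substitutes, the modulus can overestimate the regret by a factor of order $K$, and by no more. As an application, we determine how KL-regularized bandit regret depends on the reference policy, a question left open by Lee, Kim, Yun and Yun (2026).

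## 1 Introduction

Let $\Pi=\Delta_K$ with $K\ge2$, and let $J_\eta(\pi;r):=\langle r,\pi\rangle-\eta^{-1}\psi(\pi)$. An adversary fixes rewards $r_1,\dots,r_T$ in advance. In round $t$:

1. The learner selects $\pi_t\in\Pi$ and draws $a_t\sim\pi_t$.
2. It earns $J_\eta(\pi_t;r_t)$.
3. It sees $r_t$ (full information, FI) or only $r_{t,a_t}$ (bandit feedback, B).

For $\bullet\in\{\mathrm{FI},\mathrm B\}$, the ***$\psi$-minimax regularized regret*** of Lee et al. (2026) is

$$\mathfrak R^\bullet_\eta(T;\psi):=\inf_{\mathcal A}\sup_{r_1,\dots,r_T}\mathbb E\Big[\max_{\pi\in\Pi}\sum_{t=1}^T\{J_\eta(\pi;r_t)-J_\eta(\pi_t;r_t)\}\Big].$$

Those authors ask for a characterization of this quantity for an arbitrary regularizer. In their motivating application, language-model alignment, $K$ is very large and the reference policy is far from uniform. A useful answer must therefore identify how many arms matter at a given horizon, and cannot afford to lose powers of $K$.

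**Known results and gaps.** Lee et al. (2026) treat separable Legendre regularizers whose coordinate curvature is of order $x^{-p}$, $p\ge1$. They prove that regret is $\Theta(\log T)$ for fixed parameters and $\Theta(\sqrt T)$ for sufficiently large $\eta$. Their dependence on $K$ matches for three symmetric entropies when $\eta\le1$. For a non-uniform reference policy their bandit bounds can be far apart, and they leave its effect on the transition open. Ji et al. (2026) give near-optimal bounds for stochastic KL-regularized bandits, with lower bounds for the uniform reference.

Under full information, Duchi et al. (2010) obtain logarithmic regret from strong convexity. Abernethy et al. (2009) express minimax regret as a supremum over stochastic processes, and relate the rates $\log T$ and $\sqrt T$ to smoothness and nondifferentiability of the optimal value. Under partial feedback, the decision-estimation bound of Foster et al. (2022) carries the metric entropy of the decision space, which is of order $K\log T$ for the simplex. Eldowa et al. (2024) study fixed policy sets, with nearly matching lower bounds for particular families. To our knowledge, the following question has remained open:

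*Does one static quantity determine $\mathfrak R_\eta(T;\psi)$ for each regularizer, without losing powers of $K$ or $\log T$?*

**Contributions.** We answer it with the modulus $\kappa$ of Definition 2.1.

- **Full information.** For every convex $\psi$, the modulus determines regret up to $O(\log K\cdot\log\log T)$ (**Theorems 3.1 and 3.2**).
- **Bandit.** The upper bound holds for every convex $\psi$ (**Theorem 4.2**). When the arms are substitutes, it is matched up to $O(\log^3K\cdot\log\log T)$ (**Theorem 4.1**). This is the main result.
- **Explicit rates.** We evaluate the modulus for KL and $\chi^2$ divergence to an arbitrary reference, and for polymatroid constraints (**Section 5**).

Both comparisons allow a constant rescaling of $\eta$. All our lower bounds use i.i.d. rewards, so stochastic and adversarial rewards are equally hard to the same accuracy.

## 2 Preliminaries

Throughout, $c,C>0$ are universal constants and $L:=1+\log K$. Define the optimal value and the suboptimality gap by

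$$\Phi(w):=\max_{\pi\in\Pi}J_\eta(\pi;w)=\eta^{-1}\psi^*(\eta w),\qquad G(w,\pi):=\Phi(w)-J_\eta(\pi;w).$$

The gap is nonnegative and convex in each argument, and

$$G(w+y,\pi)=G(w,\pi)+\Phi(w+y)-\Phi(w)-\langle y,\pi\rangle.\tag{1}$$

**Assumptions.** The first two are always in force.

**Assumption 1** (Bounded Rewards). *Each $r_t$ lies in $[-1,1]^K$.*

A reward range $R$ is recovered by replacing $\eta$ with $\eta R$ and multiplying regret by $R$.

**Assumption 2** (Convexity). *The function $\psi:\Pi\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower-semicontinuous.*

The third assumption is used only in the bandit lower bound.

**Assumption 3** (Substitutes). *The function $\Phi$ is submodular: $\Phi(u\vee v)+\Phi(u\wedge v)\le\Phi(u)+\Phi(v)$.*

For differentiable $\Phi$, this says that raising one arm's reward never raises another arm's optimal probability. It is the gross-substitutes condition of economics (Kelso and Crawford, 1982; Murota, 2003), and it does not depend on $\eta$. Appendix A.2 verifies it for:

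- every separable $\psi=\sum_i\phi_i(\pi_i)$ with convex lower-semicontinuous $\phi_i$;
- every such sum $\sum_S\phi_S(\pi(S))$ over a laminar family of groups of arms;
- every regularizer with $\psi^*(u)=\mathbb E\max_i(u_i+Z_i)$, as in follow-the-perturbed-leader;
- the indicator of every polymatroid base polytope in $\Pi$.

**The modulus.** For two policies $\pi,\pi'$, let $o_i$ be the larger of the rates at which they observe arm $i$. Thus $o_i:=1$ under full information, and $o_i:=\max\{\pi_i,\pi_i'\}$ under bandit feedback.

**Definition 2.1.** *For $m,B>0$, let*

$$\kappa_\bullet(m;B):=\sup_{\substack{\pi,\pi'\in\Pi\\ \|w\|_\infty+\|y\|_\infty\le B}}\frac{\langle y,\pi-\pi'\rangle-G(w,\pi)-G(w,\pi')}{1/m+\max_io_iy_i^2},$$

$$\Gamma_\bullet(T;B):=\sup_{1\le m\le T}\kappa_\bullet(m;B)\log\frac{eT}m.$$

The numerator measures how strongly a perturbation $y$ separates two policies that are both good at $w$. The denominator charges for the information about $y$ obtained from the most informative *single* arm.

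The modulus is finite, nonnegative and nondecreasing in $m$, and $\kappa_\bullet(m;B)/m$ is nonincreasing. An integral comparison gives

$$\sum_{t=1}^T\frac{\kappa_\bullet(t;B)}t\le\sum_{t=1}^T\frac{\Gamma_\bullet(T;B)}{t\log(eT/t)}\le\big(1+\log\log(eT)\big)\Gamma_\bullet(T;B).\tag{2}$$

Finally, $\kappa_\bullet(m;B)$ at coefficient $\eta$ equals $B^{-1}\kappa_\bullet(B^2m;1)$ at coefficient $B\eta$. Changing $B$ by a constant factor is therefore a constant rescaling of $\eta$. The effective dimensions of Lee et al. (2026) are likewise compared at different radii.

## 3 Every Convex Regularizer under Full-Information Feedback

### 3.1 Minimax Regret Bounds

**Theorem 3.1** (Lower Bound, Full Information). *For all $\psi,\eta,T$,*
$$\mathfrak R^{\mathrm{FI}}_\eta(T;\psi)\ge c\,\Gamma_{\mathrm{FI}}(T;1/2).$$

*Proof Sketch.* A large modulus yields a segment along which the slope of $\Phi$ increases substantially. In round $t$ we compare means at distance of order $t^{-1/2}$ and average over their position on the segment. The averaged second differences recover the total increase in slope, however irregularly it is distributed. Each round after $m$ then costs order $\kappa/t$. See Appendix B. □

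**Theorem 3.2** (Upper Bound, Full Information). *For all $\psi,\eta,T$,*
$$\mathfrak R^{\mathrm{FI}}_\eta(T;\psi)\le CL\sum_{t=1}^T\frac{\kappa_{\mathrm{FI}}(t/L;50)}t\le CL\big(1+\log\log(eT)\big)\Gamma_{\mathrm{FI}}(T;50).$$

*Proof Sketch.* In the Bayesian game, regret is at most the comparator's gain from unpredictable noise minus half its suboptimality for the predicted rewards. We offset the noise of each dyadic block against the suboptimality accumulated just before it. What remains is the numerator of Definition 2.1. See Appendix C. □

### 3.2 Discussions

Maximizing over the two policies gives

$$\kappa_{\mathrm{FI}}(m;B)=\sup_{\|w\|_\infty+\|y\|_\infty\le B}\frac{\Phi(w+y)+\Phi(w-y)-2\Phi(w)}{1/m+\|y\|_\infty^2}.$$

In particular, regret is $\Omega(\log T)$ whenever $\Phi$ is not affine on $[-1/2,1/2]^K$. If $\kappa(m)\asymp m^a$ for some $a\ge0$, the sum in (2) has the same order as $\Gamma$, and the factor $\log\log T$ disappears.

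The averaging of two-point tests follows Ziv and Zakai (1969). It replaces the van Trees inequality used by Lee et al. (2026), whose application requires a local quadratic lower bound. The use of a modulus to describe minimax rates goes back to Donoho and Liu (1991).

## 4 Adversarial Bandits with Substitutable Arms

### 4.1 Minimax Regret Bounds

**Theorem 4.1** (Lower Bound, Bandit). *Under Assumption 3, for all $\eta,T$ and $1\le m\le T$,*

$$\mathfrak R^{\mathrm B}_\eta(T;\psi)\ge c\,\kappa_{\mathrm B}(m;1/2)\Big\{\frac1L+\log\Big(1+\frac T{mK^6}\Big)\Big\}.\tag{3}$$

*Consequently $\mathfrak R^{\mathrm B}_\eta(T;\psi)\ge c\,\Gamma_{\mathrm B}(T;1/2)/L^2$. Without Assumption 3, $\mathfrak R^{\mathrm B}_\eta(T;\psi)\ge c\,\Gamma_{\mathrm B}(T;1/2)/K$.*

*Proof Sketch.* Under substitutes, the gap $G$ dominates half the sum of $K$ one-arm gaps. We need a prior that makes many arms hard at once. A dense product prior can fail, because raising many arms makes each of them irrelevant. We instead perturb each arm with probability inversely proportional to its marginal effect on $\Phi$. A submodular sampling lemma finds a base point at which most marginal effects survive this perturbation. This gives the first term of (3). A prior on a thin tube around a segment gives the second. See Appendix D. □

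**Theorem 4.2** (Upper Bound, Bandit). *For all $\psi,\eta,T$, with or without Assumption 3,*
$$\mathfrak R^{\mathrm B}_\eta(T;\psi)\le CL\sum_{t=1}^T\frac{\kappa_{\mathrm B}(t/L;50)}t\le CL\big(1+\log\log(eT)\big)\Gamma_{\mathrm B}(T;50).$$

*Proof Sketch.* We use the blocks of Theorem 3.2. Suppose an arm has posterior mean mass $q$ at the start of a block of length $n$. Until that mass halves, the noise that the comparator can exploit on this arm is sub-Gaussian at scale $(nq)^{-1/2}$, even after weighting by the comparator's own mass. The maximum over arms therefore costs only $\log K$. See Appendix E. □

### 4.2 Discussions

**A structural assumption is needed.** Split an even number $K$ of arms into halves. Allow only policies that are uniform within each half, and let $\psi=p\log p+(1-p)\log(1-p)$, where $p$ is the mass of the first half. Take $\eta=1$.

Drawing one arm from each half in advance in every round reduces this game, by convexity of $\Phi$, to the two-armed Shannon problem. Its regret is therefore at most $C\log(eT)$ (Lee et al., 2026, Theorem 4.2). On the other hand, take $w=0$, $p=9/16$, $p'=1/2$, and $y=1/2$ on the first half and zero elsewhere. This gives $\kappa_{\mathrm B}(K;1/2)\ge cK$. Thus the factor $1/K$ in the last part of Theorem 4.1 cannot be improved.

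**Origins of the techniques.** The Bayesian route to adversarial bandit bounds is due to Bubeck et al. (2015), building on Russo and Van Roy (2016). Lattimore and Szepesvári (2019) combined it with the square-root potential. We apply a family of power potentials to restrictions of the comparator to events, which turns that expectation bound into a tail bound. The lower bound follows the pattern of Assouad's lemma, and its sampling step is in the spirit of contention resolution (Chekuri et al., 2014).

## 5 Explicit Rates for Specific Regularizers

Let the reference policy satisfy $\rho_1\ge\dots\ge\rho_K>0$. Proofs are in Appendix F.

**KL divergence.** Put $k_m(q):=\min\{\eta,\sqrt{mq},\,mq,\,\eta mq\}$ and

$$D_b(m):=\max\Big\{\sum_{i\ge2}k_m(q_i):\ 0\le q_i\le\rho_ie^{b\eta},\ \sum_{i\ge2}q_i\le1\Big\}.$$

**Corollary 5.1.** *For $\psi=D_{\mathrm{KL}}(\cdot,\rho)$ and all $\rho,\eta,T$,*
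$$\frac c{L^3}\sum_{t=1}^T\frac{D_{1/4}(t)}t\le\mathfrak R^{\mathrm B}_\eta(T;\psi)\le CL\sum_{t=1}^T\frac{D_{200}(t)}t.$$

For $\eta\le1$, both sums are of order

$$\eta\sum_{i\ge2}\log(1+T\rho_i).$$

A Zipf reference $\rho_i\propto i^{-s}$ with $s>1$ therefore gives regret $\eta T^{1/s}$, up to powers of $\log K$, for all $T\le K^s$. Over this range strong regularization gives a polynomial rate.

The corollary also locates the transition to $\sqrt{KT}$. For $T\ge K$, this rate is reached, up to powers of $\log K$, once

$$\eta\ge\max\Big\{\sqrt{T/K},\ 4\log\frac1{K\rho_{\lfloor K/2\rfloor+1}}\Big\}.$$

The sufficient condition of Lee et al. (2026) is instead the *product* of $\sqrt{T/K}$ and the average of $\log(1/\rho_i)$.

**$\chi^2$ divergence.** This regularizer is used to control overoptimization (Huang et al., 2025) and is not Legendre.

**Corollary 5.2.** *Let $\psi=\sum_i\pi_i^2/\rho_i-1$, $\eta\ge16$, and $A:=(\eta T)^{1/3}\sum_{i\ge2}\rho_i^{1/3}$. For all sufficiently large $T$, we have $cA/L\le\mathfrak R^{\mathrm B}_\eta(T;\psi)\le CLA$.*

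**Polymatroid constraints.** Let $\beta$ be a monotone submodular set function with $\beta(\emptyset)=0$ and $\beta([K])=1$. Let $\mathcal P:=\{\pi\in\Pi:\pi(S)\le\beta(S)\text{ for all }S\}$.

**Corollary 5.3.** *Let $\psi$ be the indicator of $\mathcal P$, and let*
$$H(m):=\max_{\pi,\pi'\in\mathcal P}\sum_i\Big|\sqrt{1+m\pi_i}-\sqrt{1+m\pi_i'}\Big|.$$
*Then $cH(T)/L\le\mathfrak R^{\mathrm B}_\eta(T;\psi)\le C\sqrt L\,H(T)$ for every $T$.*

## 6 Conclusion

One modulus determines regularized regret, without polynomial loss in the dimension, for all convex regularizers under full information and for substitutable arms under bandit feedback. Three limitations remain. The upper bounds use minimax duality and do not provide an efficient algorithm. The logarithmic factors and radii are not optimized, so the bounds of Lee et al. (2026) remain sharper for their symmetric examples. Finally, a dimension-free bandit formula for complementary arms requires a different quantity, as Section 4.2 shows.

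## A Geometry of the Modulus

### A.1 Witnesses

We first convert a large modulus into a small nonnegative perturbation.

**Lemma A.1** (Witness). *Let $0<\lambda<\kappa_\bullet(m;1/2)/32$, and let $N\ge400$ be an integer. There exist $w,y,\pi,\pi'$ and $I\ge1/(mN^2)$ such that, with $W:=\lambda I$,*

$$\langle y,\pi-\pi'\rangle=W,\qquad G(w,\pi)+G(w,\pi')\le W/2.\tag{4}$$

*Moreover $\|w\|_\infty\le1/2$, and for every $i$,*
$$0\le y_i\le\min\Big\{\frac2N,\frac K{\lambda N}\Big\},\qquad y_i(\pi_i-\pi_i')\ge0,\qquad o_iy_i^2\le I.$$

*Proof.* Take a tuple $(w,y,\pi,\pi')$ in Definition 2.1 with denominator $I_0$ and numerator at least $32\lambda I_0$. Set to zero each $y_i$ with $|y_i|>K/(16\lambda)$. Such a coordinate contributes at most $o_i|y_i|\le16\lambda I_0/K$, so the new numerator $V$ is at least $16\lambda I_0$.

Define $\ell(z):=\sum_iy_i\min\{z_i,o_i\}$. For $|s|\le1$, the function

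$$\Omega_s(z):=s\ell(z)-\sum_i|y_i|(z_i-o_i)_+$$

is concave on $\mathbb R^K$, and its supergradients are bounded coordinatewise by $|y_i|$. Let $z^s$ maximize $\Omega_s-G(w,\cdot)$ over $\Pi$, with value $M(s)$. Then $M(0)\le0$ and $M(1)+M(-1)\ge V$. Since $\pm\ell(z^{\pm1})\ge M(\pm1)-M(0)$, we get $\ell(z^1)-\ell(z^{-1})\ge V$. Hence there are $a$ and $b=a+1/N$ in $[-1,1]$ with

$$D:=\ell(z^b)-\ell(z^a)\ge V/(2N).$$

By first-order optimality, $z^a$ is optimal at $w':=w+g$ for some supergradient $g$ of $\Omega_a$ at $z^a$. Thus $\|w'\|_\infty\le1/2$. Concavity of $\Omega_a$ and optimality of $z^b$ give

$$G(w',z^b)\le G(w,z^b)-G(w,z^a)-\Omega_a(z^b)+\Omega_a(z^a)\le D/N.$$

Let $o_i'$ be the observation rates of $(z^a,z^b)$. Put $u_i:=|y_i|\min\{1,o_i/o_i'\}$, with $u_i:=0$ if $o_i'=0$. Then $o_i'u_i^2\le I_0$, and

$$u_i|z_i^b-z_i^a|\ge|y_i|\,\big|\min\{z_i^b,o_i\}-\min\{z_i^a,o_i\}\big|.$$

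So $\sum_iu_i|z_i^b-z_i^a|\ge D$. Order the pair as $(z,z')$ so that $\sum_iu_i(z_i-z_i')_+\ge D/2$, and put $y_i':=(4u_i/N)\mathbf 1\{z_i>z_i'\}$. Then

$$W:=\langle y',z-z'\rangle\ge2D/N\ge16\lambda I_0/N^2.$$

The tuple $(w',y',z,z')$ with $I:=W/\lambda$ has all the stated properties. □

**The associated interval.** For any tuple satisfying (4), write

$$\bar\pi:=\frac{\pi+\pi'}2,\qquad F(x):=G(w+y\odot x,\bar\pi),\qquad f(s):=F(s\mathbf 1),$$

where $\odot$ is the coordinatewise product. Let $[a,b]:=\{s\in[-1,1]:f(s)\le W\}$. Since $f(0)\le W/4$, we have $a<0<b$.

If $b<1$, then $f(b)-f(0)\ge3W/4$. If $b=1$, then (1) gives $f(b)-f(0)\ge W/2-G(w,\pi)$. The same statements hold at $a$, with $\pi'$ in place of $\pi$. By convexity,

$$f'_+(b)-f'_-(a)\ge f(b)+f(a)-2f(0)\ge W/2.\tag{5}$$

### A.2 Substitutes

Consider a laminar sum, and add the singletons and $[K]$ to the family. Write $\mathrm{pa}(S)$ for the parent of $S$. Dualize the constraints equating each group's mass with the total mass of its children. The masses range over a compact box, so there is no duality gap. Up to an additive constant,

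$$\Phi(w)=\inf_{\mu:\ \mu_{\{i\}}=w_i}\Big\{\mu_{[K]}+\sum_{S\ne[K]}(\phi_S/\eta)^*(\mu_S-\mu_{\mathrm{pa}(S)})\Big\}.$$

A convex function of a difference is submodular, and partial minimization preserves submodularity (Topkis, 1978). This covers the first two examples of Section 2. The third holds because the maximum function is submodular. In the fourth, $\Phi$ is the Lovász extension of a submodular set function, which is submodular by integration over level sets.

Define the one-arm gaps

$$G_i(w,z):=\sup_{u\in\mathbb R}\{uz-\Phi(w+ue_i)+\Phi(w)\}\ge0.$$

A change of variable gives

$$G_i(w+ue_i,z)\ge\Phi(w+ue_i)-\Phi(w)-uz.\tag{6}$$

**Lemma A.2** (Direct Sum). *Under Assumption 3, $\sum_iG_i(w,\pi_i)\le2G(w,\pi)$.*

*Proof.* If $x\ge0$ or $x\le0$, telescoping and submodularity give

$$\Phi(w+x)-\Phi(w)\le\sum_i\{\Phi(w+x_ie_i)-\Phi(w)\}.\tag{7}$$

Together with (1), this yields $\sum_i\{x_i\pi_i-\Phi(w+x_ie_i)+\Phi(w)\}\le G(w,\pi)$. Apply this to the positive and negative parts of an arbitrary $x$, and maximize. □

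## B Proof of Theorem 3.1: Lower Bound (Full Information)

Fix a learner with finite worst-case expected regret $\mathsf R$. For i.i.d. rewards with mean $u$, comparison with a policy optimal at $u$ gives

$$\mathbb E\sum_tG(u,\pi_t)\le\mathsf R.\tag{8}$$

Every mean used here or in Appendix D is within $40\|y\|_\infty\le1/5$ of the vector $w$ from Lemma A.1. It therefore lies in $[-3/4,3/4]^K$, and the lemmas below are stated for such means.

Under bandit feedback we use independent signs with the required means, and put $\iota_y(z):=\sum_iy_i^2z_i$. Under full information we realize the mean $w+sy$ as $w+\varepsilon y/(4\|y\|_\infty)$, where $\varepsilon$ is a sign with mean $4s\|y\|_\infty$, and put $\iota_y(z):=\|y\|_\infty^2$.

Two signs with means $u,u'\in[-3/4,3/4]$ have divergence at most $3(u-u')^2$. Let $P_s^t$ be the law of the history before round $t$ under the mean $w+sy$, including the learner's randomization. The chain rule gives

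$$D_{\mathrm{KL}}(P^t_s,P^t_{s'})\le48(s-s')^2\,\mathbb E_s\sum_{j<t}\iota_y(\pi_j).\tag{9}$$

We use three elementary facts.

**(F1)** If two nonnegative losses always sum to at least $\Delta$, and two laws are within total variation $1/2$, then their respective expected losses sum to at least $\Delta/2$.

**(F2)** For convex $f$, let $\Delta_h^2f(s):=f(s+h)+f(s-h)-2f(s)=\int(h-|u-s|)_+f''(du)$. Then
$$\int_{a-h}^{b+h}\Delta_h^2f(s)\,ds\ge h^2\big(f'_+(b)-f'_-(a)\big).$$

**(F3)** If $A>0$ and $\nu\ge c\sum_{t\le T}I/\{(t-1)I+A(1+\nu)^2\}$, then $\nu\ge c'\log(1+TI/A)$. Indeed, the sum is at least $\log(1+TI/A)-2\nu$.

Write $\Lambda(\lambda,W):=\lambda\log(1+TW/\lambda)$.

**Lemma B.1** (Segment Bound). *In either feedback model, let $f(s)$ equal $\Phi(w+sy)$ up to an affine function. Let $[a,b]\subset[-1,1]$ and $\lambda,W>0$. Suppose that:*

1. *$f'_+(b)-f'_-(a)\ge W/2$;*
2. *for every $s\in[a,b]$ and $h\in(0,1]$, some $s'\in[s-h,s]$ satisfies $\lambda\iota_y(z)\le4W+G(w+s'y,z)/h$ for all $z\in\Pi$.*

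*Then $\mathsf R\ge c\Lambda(\lambda,W)$.*

*Proof.* Put $I=W/\lambda$, $\nu=\mathsf R/\lambda$, and $h=h_t=c_0\{(t-1)I+(1+\nu)^2\}^{-1/2}$. For $s\in[a-h,b+h]$, both points $s\pm h$ are within $3h$ of a common point $s'$ supplied by condition 2. By (8) and (9),

$$D_{\mathrm{KL}}(P^t_{s'},P^t_{s\pm h})\le Ch^2\{(t-1)I+\nu/h\}\le Cc_0.$$

For small $c_0$, Pinsker's inequality puts $P^t_{s-h}$ and $P^t_{s+h}$ within total variation $1/2$.

Let $\mathcal E_t(s):=\mathbb E_sG(w+sy,\pi_t)$. By (1) and (F1), $\mathcal E_t(s-h)+\mathcal E_t(s+h)\ge\Delta_h^2f(s)/2$. Integrating with (F2) gives $2\int_{-3}^3\mathcal E_t\ge h_t^2W/4$. Summing over $t$ and using (8) gives $\mathsf R\ge cW\sum_th_t^2$. Now apply (F3). □

To prove Theorem 3.1, take a witness with $N=400$. Condition 1 is (5). Condition 2 holds because $\lambda\|y\|_\infty^2\le\lambda I=W$. Since $I\ge c/m$, we obtain $\mathsf R\ge c\lambda\log(eT/m)$ for $m\le T$. Let $\lambda$ increase to $\kappa_{\mathrm{FI}}(m;1/2)/32$. □

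## C Proof of Theorem 3.2: Upper Bound (Full Information)

Steps (i) and (ii) apply to both feedback models.

**(i) Passing to a prior.** The learner can round each observed reward to an independent sign with the same mean. By convexity of $\Phi$, expected regret on the rounded sequence dominates regret on the original one. It therefore suffices to treat the finitely many sign sequences.

The finite risk vectors of randomized learners form a convex set. By the minimax theorem, it suffices to bound Bayes regret under an arbitrary prior on sign sequences.

Let $\pi^\star$ be a hindsight-optimal policy, chosen as a function of the sequence. Let $\mathbb E_t$ condition on the history before round $t$, and put

$$w_t:=\mathbb E_tr_t,\qquad\xi_t:=r_t-w_t,\qquad q_t:=\mathbb E_t\pi^\star.$$

The learner plays the average of $q_t$ and a policy optimal at $w_t$. Then $\pi_t\ge q_t/2$ and $G(w_t,\pi_t)\le\frac12\mathbb E_tG(w_t,\pi^\star)$. Its Bayes regret is therefore at most

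$$\mathbb E\sum_t\Big\{\langle\xi_t,\pi^\star\rangle-\frac12G(w_t,\pi^\star)\Big\}.$$

**(ii) Dyadic blocks.** For $n=1,2,4,\dots$ with $n\le T$, let $x^n:=n^{-1}\sum_{n\le t<2n,\,t\le T}\xi_t$. Let $\bar w_n$ be the average of $w_t$ over $n/2<t\le n$. These averaging sets are disjoint and have at least $n/2$ elements.

The vector $\bar w_n\in[-1,1]^K$ is known before round $n$. Also $\mathbb E_nx^n=0$ and $G(\bar w_n,q_n)\le\mathbb E_nG(\bar w_n,\pi^\star)$. By convexity of $G$ in its first argument, Bayes regret is at most

$$\sum_n\frac n8\,\mathbb E\big[\langle8x^n,\pi^\star-q_n\rangle-G(\bar w_n,\pi^\star)-G(\bar w_n,q_n)\big].$$

Suppose that for each $n$ there is a random vector $y$ satisfying

$$\mathbb E\langle8x^n,\pi^\star-q_n\rangle\le\mathbb E\langle y,\pi^\star-q_n\rangle,\qquad\|y\|_\infty\le48,\qquad\mathbb E\max_io_iy_i^2\le\frac{CL}n,\tag{10}$$

where $o_i$ refers to the pair $(\pi^\star,q_n)$. Applying Definition 2.1 pointwise with $m=n/L$ bounds the $n$-th summand by $CL\,\kappa_\bullet(n/L;50)$. Since $\kappa(m)/m$ is nonincreasing,

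$$\kappa_\bullet(n/L;50)\le2\sum_{n/2<t\le n}\frac{\kappa_\bullet(t/L;50)}t.$$

Thus (10) and (2) imply the stated upper bound in either model.

**(iii) Full information.** Here the $\xi_t$ are martingale differences in $[-2,2]^K$. Azuma's inequality and a union bound give $\mathbb E\|x^n\|_\infty^2\le CL/n$. So $y=8x^n$ satisfies (10). □

## D Proof of Theorem 4.1: Lower Bound (Bandit)

We keep the notation of Appendices A and B.

### D.1 Part I. Controlling Exploration

The learner may sample an arm far more often than the witness policies do. The next lemma shows that if doing so is cheap, the desired lower bound already holds.

**Lemma D.1.** *Let $v\ge0$ and $\lambda\|v\|_\infty\le1$. Suppose $G(w,\bar\pi)\le W$ and $\langle v,\bar\pi\rangle\le W$. Then either $\mathsf R\ge c\Lambda(\lambda,W)$, or*
$$\langle v,z\rangle\le4W+G(w,z)\quad\text{for all }z\in\Pi.$$

*Proof.* Let $f(s)=\Phi(w+sv)$. By (1), $f'_+(-1)\le f(0)-f(-1)\le2W$. If the displayed inequality fails, then $f'_+(1)\ge f(1)-f(0)>4W$. Put $a=-1$ and $b=\inf\{s:f'_+(s)\ge4W\}\in[-1,1]$. Condition 1 of Lemma B.1 holds.

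For $s\le b$ we have $f(s)-f(s-h)\le4Wh$. Hence (1) gives

$$\lambda\iota_v(z)\le\langle v,z\rangle\le4W+G(w+(s-h)v,z)/h.$$

This is condition 2. □

**Lemma D.2.** *If (4) holds, $\lambda\|y\|_\infty\le1$ and $\lambda\sum_iy_i^2\bar\pi_i\le W$, then $\mathsf R\ge c\Lambda(\lambda,W)$.*

*Proof.* Apply Lemma D.1 with $v_i=\lambda y_i^2$ at every point $w+sy$ of the associated interval. Either the conclusion follows, or condition 2 of Lemma B.1 holds with $s'=s$. Condition 1 is (5). □

A witness with $N=400$ satisfies the hypotheses of Lemma D.2 with $\lambda/K$ in place of $\lambda$. This proves the last assertion of Theorem 4.1. From now on Assumption 3 holds. Since a witness has $y\ge0$, its function $F$ is submodular.

### D.2 Part II. A Sparse Prior

For a set function $g$, write $g(i\mid S):=g(S\cup\{i\})-g(S)$.

**Lemma D.3** (Stable Sampling). *Let $g$ be submodular on at most $K$ elements, with $g(\emptyset)=0$. Let weights $v_i>0$ have total $W$, and suppose $g(S)\ge20v(S)-W/2$ for all $S$. There exist a set $S$ and probabilities $\theta_i\le1/2$ with the following property. If $Q$ contains each $i$ independently with probability $\theta_i$, then*
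$$\sum_iv_i\,\mathbb P\big(\theta_i\,g(i\mid S\cup Q)\ge cv_i/L\big)\ge\frac34W.$$

*Proof.* Let $J=\lceil12\log_2K\rceil$ and $\epsilon=1/(12J)$. Let $\mu_i(S)$ be $g(i\mid S)$ clipped to $[v_i,W]$. It is nonincreasing in $S$. Starting from $S_0=\emptyset$, form $S_{j+1}=S_j\cup Q_j$, where $Q_j$ contains each $i$ independently with probability $\epsilon v_i/\mu_i(S_j)$.

The sum $\sum_{j<J}\sum_{i\in Q_j}\mu_i(S_j)$ has mean $W/12$. With probability at least $11/12$ it is less than $W$. On that event no selected marginal was clipped from above, so submodularity gives $g(S_J)<W$. The set $U:=\{i:g(i\mid S_J)\le v_i\}$ contains $S_J$, and

$$20v(U)-W/2\le g(U)\le W+v(U).$$

Hence $v(U)\le W/12$ on this event.

Independently draw $i$ with probability $v_i/W$, and draw $j$ uniformly from $\{0,\dots,J-1\}$. The quantity $\mu_i$ halves at most $\log_2(W/v_i)$ times, and the average of this number over $i$ is at most $\log_2K$. So, with probability at least $3/4$, both $i\notin U$ and $\mu_i(S_{j+1})\ge\mu_i(S_j)/2$. In that case

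$$g(i\mid S_{j+1})\ge\mu_i(S_{j+1})\ge\mu_i(S_j)/2.$$

Fix $j$ and $S=S_j$ for which the outer inequality has conditional probability at least $3/4$. Take $\theta_i=\epsilon v_i/\mu_i(S)$. □

**(i) The prior.** Take a witness with $N=400$, and set $v_i:=y_i(\pi_i-\pi_i')$. On the arms with $v_i>0$, define the submodular functions

$$g^\pm(S):=F(\pm40\cdot\mathbf 1_S)-F(0).$$

Evaluating $\Phi$ at $\pi$ or $\pi'$ gives $g^\pm(S)\ge20v(S)-W/2$. Apply Lemma D.3 to each function, and draw the sets $A^\pm:=S^\pm\cup Q^\pm$ independently. The mean reward is $w+y\odot x$, where

$$x:=40(\mathbf 1_{A^+}-\mathbf 1_{A^-}).$$

For an arm $i$, let $x^0$ be $x$ with coordinate $i$ set to zero, and put $M_i^\pm:=F(x^0\pm40e_i)-F(x^0)$. Since $-40\cdot\mathbf 1_{A^-\setminus\{i\}}\le x^0\le40\cdot\mathbf 1_{A^+\setminus\{i\}}$, submodularity gives

$$M_i^\pm\ge g^\pm(i\mid A^\pm\setminus\{i\}).$$

Let $E_i$ be the event that $i\notin S^+\cup S^-$ and $\theta_i^\pm M_i^\pm\ge cv_i/L$ for both signs. It contains the intersection of the two events of Lemma D.3, so $\sum_iv_i\mathbb P(E_i)\ge W/2$. It depends only on $x^0$. On $E_i$, and given $x^0$, we have $x_i=\pm40$ with probability at least $\theta_i^\pm/2$.

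**(ii) Testing one arm.** Let $n=\min\{T,\lceil c_0/I\rceil\}$. Since $I\ge c/m\ge c/T$, we have $n\ge c/I$. Fix $x^0$ in $E_i$, and let $\mathbb E_\pm$ correspond to $x_i=\pm40$. Put $\hat p:=n^{-1}\sum_{t\le n}\pi_{t,i}$. Let $\mathcal E^\pm$ be the expected average of the gap $G_i$ over the first $n$ rounds. By (6),

$$\mathcal E^\pm\ge\mathbb E_\pm\big(M_i^\pm\mp40y_i(\hat p-\bar\pi_i)\big)_+.$$

Suppose $\mathcal E^-<M_i^-/4$. Then $\mathbb E_-\hat p\le\bar\pi_i$ and $\mathbb P_-(\hat p\ge\bar\pi_i)\le1/4$. By (9), the divergence between the two histories before round $n$ is at most $Cny_i^2\bar\pi_i\le CnI$. This is at most $Cc_0$ if $n\ge2$, and the divergence is zero if $n=1$. For small $c_0$ we get $\mathbb P_+(\hat p\le\bar\pi_i)\ge1/2$, and so $\mathcal E^+\ge M_i^+/2$.

In either case, $\theta_i^-\mathcal E^-+\theta_i^+\mathcal E^+\ge cv_i/L$. Summing over arms with Lemma A.2 and (8) gives

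$$\mathsf R\ge cnW/L\ge c\lambda/L.\tag{11}$$

### D.3 Part III. The Logarithmic Term

Take a witness with $N=400K$, so that $\lambda\|y\|_\infty\le1$ and $I\ge c/(mK^2)$. We prove

$$\mathsf R\ge c\lambda\log(1+TI/K^4).\tag{12}$$

This holds whenever $\mathsf R\ge c\Lambda(\lambda,W)$, so we may discard that alternative when it arises.

**(i) A tube of small gaps.** Let $s\in[a,b]$ and $w_s=w+sy$. Suppose $F(s\mathbf 1\pm e_i)>2W$, and let $z$ be optimal at $w_s\pm y_ie_i$. By (1),

$$D:=\pm y_i(z_i-\bar\pi_i)>W+G(w_s,z).$$

The policy $z':=\bar\pi+(W/D)(z-\bar\pi)$ satisfies $G(w_s,z')\le2W$ and $y_i^2z_i'\le I+y_iW\le2I$. Lemma D.2 then applies to $(w_s,\pm6y_ie_i,z',\bar\pi)$ with parameters $(\lambda/12,6W)$, and proves (12).

We may therefore assume that $F(s\mathbf 1\pm e_i)\le2W$ for all such $s$ and $i$. By convexity, $0\le F\le2W$ on

$$\mathcal U:=\{s\mathbf 1+u:\ s\in[a,b],\ \|u\|_1\le1\},$$

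and $|F(s\mathbf 1+u)-F(s\mathbf 1)|\le2W\|u\|_1$ there.

Put $\epsilon=1/(32K)$ and $f_u(s):=F(s\mathbf 1+u)$. For $\|u\|_\infty\le\epsilon$, each of the two increments used to prove (5) changes by at most $W/8$. Hence

$$(f_u)'_+(b)-(f_u)'_-(a)\ge W/4.\tag{13}$$

By Lemma D.1, with $v=\lambda y_i^2e_i$ and $2W$ in place of $W$, we may also assume

$$\lambda y_i^2z_i\le8W+G(w+y\odot x,z)\qquad\text{for all }i,\ x\in\mathcal U,\ z\in\Pi.\tag{14}$$

**(ii) Testing all arms.** Put $\nu=\mathsf R/\lambda$ and $h=h_t=c_0\{(t-1)I+K^4(1+\nu)^2\}^{-1/2}$. For small $c_0$ we have $h\le\epsilon/K$. Let $\mathcal E_{t,i}(x)$ be the expected gap $G_i$ in round $t$ under the mean $w+y\odot x$.

Take $x=s\mathbf 1+u$ with $s\in[a-h,b+h]$ and $\|u\|_\infty\le\epsilon-h$. Then $x\pm he_i\in\mathcal U$. By (8), (9) and (14), the histories under these two points have divergence at most $Ch^2\{(t-1)I+\nu\}\le Cc_0^2$. Applying (6), (F1) and then (7),

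$$\sum_i\sum_\pm\mathcal E_{t,i}(x\pm he_i)\ge\frac12\sum_i\{F(x+he_i)+F(x-he_i)-2F(x)\}\ge\frac12\Delta_h^2f_u(s).$$

Integrate over $s$ and $u$, and divide by $(2\epsilon)^K$. The smaller cube has relative volume at least $(1-1/K)^K\ge1/4$. By (F2) and (13), the right side becomes at least $h_t^2W/32$.

On the left, translate $u$ by $\pm he_i$ and enlarge the domain to $[-2,2]\times[-\epsilon,\epsilon]^K$. After summing over $t$, Lemma A.2 and (8) bound the result by $16\mathsf R$. Thus $\mathsf R\ge cW\sum_th_t^2$, and (F3) proves (12).

Averaging (11) and (12), and letting $\lambda$ increase to $\kappa_{\mathrm B}(m;1/2)/32$, proves (3). The bound in terms of $\Gamma_{\mathrm B}$ follows from $\log(eT/m)\le6L+\log(1+T/(mK^6))$. □

## E Proof of Theorem 4.2: Upper Bound (Bandit)

We construct $y$ satisfying (10). Fix a block, condition on the history before its first round $n$, and fix an arm $i$. Sums over $t$ range over this block.

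**Lemma E.1.** *Let $Z\ge0$ be a function of the reward sequence, and put $z_t=\mathbb E_tZ$. Let $\chi_t\in\{0,1\}$ be known before round $t$, and let $\alpha\in[1/2,1)$ and $\gamma>0$. If $\pi_{t,i}\ge\gamma z_t^{2-2\alpha}$ whenever $\chi_t=1$, then*
$$\Big|\mathbb E\sum_t\chi_t\xi_{t,i}Z\Big|\le4\sqrt{\frac n{(1-\alpha)\gamma}}\,(\mathbb EZ)^\alpha.$$

*Proof.* Rounds with $z_t=0$ contribute nothing. Otherwise put $Y=\mathbb E_t[Z\mid r_{t,i}]/z_t$ and $\delta_t=\mathbb E_t(1-Y)_+$. Since $\mathbb E_tY=1$,

$$|\mathbb E_t\xi_{t,i}Z|=z_t|\mathbb E_tr_{t,i}(Y-1)|\le2z_t\delta_t.$$

Taylor's theorem gives $1+\alpha(Y-1)-Y^\alpha\ge\frac{1-\alpha}4(1-Y)_+^2$. Given the history, $a_t$ is independent of the reward sequence, and $z_{t+1}=z_tY$ when $a_t=i$. Using Jensen's inequality for the other arms,

$$z_t^\alpha-\mathbb E_tz_{t+1}^\alpha\ge\frac{1-\alpha}4\pi_{t,i}z_t^\alpha\delta_t^2\ge\frac{(1-\alpha)\gamma}4\chi_tz_t^{2-\alpha}\delta_t^2.$$

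The left side sums in expectation to at most $(\mathbb EZ)^\alpha$. Also $\mathbb E\sum_tz_t^\alpha\le n(\mathbb EZ)^\alpha$. Cauchy–Schwarz completes the proof. □

The lemma also holds conditionally from a stopping time in the block. Write $X=\pi_i^\star$ and $q=q_{n,i}=\mathbb EX$. If $q=0$, set $y_i=0$. Otherwise put $\sigma=(nq)^{-1/2}$. Let $\tau$ be the first round of the block with $q_{t,i}<q/2$, and let $\tau=\infty$ if there is none.

**(i) After the mass halves.** Conditioning at $\tau$ gives $q\,\mathbb P(\tau<\infty)\le2\mathbb E(q-X)_+$. Apply Lemma E.1 from $\tau$, with $Z=X$ and $\alpha=\gamma=1/2$. Together with the bound $|\xi_{t,i}|\le2$, this gives

$$\frac1n\mathbb E\sum_{t\ge\tau}\xi_{t,i}X\le\min\{1,8\sigma\}\,q\,\mathbb P(\tau<\infty)\le\min\{2,16\sigma\}\,\mathbb E(q-X)_+.\tag{15}$$

**(ii) Before the mass halves.** Define

$$\zeta:=\mathbb E\Big[\frac1n\sum_{t<\tau}\xi_{t,i}\ \Big|\ r_1,\dots,r_T\Big].$$

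Then $|\zeta|\le2$ and $\mathbb E\zeta=0$. These rounds contribute $\mathbb E\zeta(X-q)$ to $\mathbb Ex_i^nX$.

For $u>0$ and either sign, take $Z=(X+q)\mathbf 1\{\pm\zeta>u\}$. When $t<\tau$, we have $z_t\le3q_{t,i}$, and hence

$$\pi_{t,i}\ge\frac16\max\{z_t,q\}\ge\frac16q^{2\alpha-1}z_t^{2-2\alpha}.$$

Set $p=3+\log K$ and $\alpha=1-1/p$. Lemma E.1 gives $u\,\mathbb EZ\le10\sqrt p\,\sigma q(\mathbb EZ/q)^\alpha$. With $u_0:=10e\sqrt p\,\sigma$, rearranging and adding the two signs yields

$$\mathbb E\big[(X+q)\mathbf 1\{|\zeta|>u\}\big]\le2qe^{-p}(u_0/u)^p.$$

Integrating this tail,

$$\mathbb E\big[(X+q)(|\zeta|-u_0)_+^2\big]\le\frac{4qe^{-p}u_0^2}{p-2}\le\frac C{nK}.\tag{16}$$

**(iii) The perturbation.** Set

$$\frac{y_i}8:=(|\zeta|-u_0)_+\,\mathrm{sign}(X-q)-3\min\{2,u_0\}\,\mathbf 1\{X<q\}.$$

Then $|y_i|\le48$. We have $|\zeta|\le(|\zeta|-u_0)_++\min\{2,u_0\}$, $\mathbb E|X-q|=2\mathbb E(q-X)_+$ and $u_0\ge16\sigma$. With (15), these give $8\,\mathbb Ex_i^n(X-q)\le\mathbb Ey_i(X-q)$. Finally,

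$$\max\{X,q\}\,y_i^2\le C(X+q)(|\zeta|-u_0)_+^2+CL/n.$$

Bound the maximum over arms of the first term by its sum, and use (16). This proves (10). □

## F Computations for Section 5

In the upper bounds below, fix a tuple in Definition 2.1 with $B=50$. Write $\Delta=\pi-\pi'$ and $I=\max_io_iy_i^2$.

### F.1 Proof of Corollary 5.1

The function $k_m$ is nondecreasing, concave and zero at the origin, so it is subadditive. We show that

$$cD_{1/4}(m)\le\kappa_{\mathrm B}(m;1/2),\qquad\kappa_{\mathrm B}(m;50)\le CD_{200}(m).$$

**Upper bound.** Let $\pi^\circ$ be optimal at $w$, so that $\pi_i^\circ\le\rho_ie^{100\eta}$. Then $G(w,\pi)=\sum_ig_i(\pi_i)$, where

$$g_i(z)=\eta^{-1}\{z\log(z/\pi_i^\circ)-z+\pi_i^\circ\}\ge\eta^{-1}\big(\sqrt z-\sqrt{\pi_i^\circ}\big)^2.$$

Put $u_i:=y_i\Delta_i-\frac12\{g_i(\pi_i)+g_i(\pi_i')\}$. Since $g_i(\pi_i)+g_i(\pi_i')\ge\Delta_i^2/(8\eta o_i)$,

$$u_i\le\min\{4\eta o_iy_i^2,\ o_i|y_i|\}\le C(I+1/m)\,k_m(o_i).$$

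If $o_i\ge\rho_ie^{1+200\eta}$, then $g_i(o_i)\ge100o_i$ and $u_i\le0$. Taking $q_i=o_i/e$ on the other arms shows that $\sum_{i\ge2}u_i\le C(I+1/m)D_{200}(m)$.

To handle arm 1, merge arms $2,\dots,K$ into an arm $0$ with $y_0=-y_1$. By the log-sum inequality, the rest of the numerator is at most $\min\{u_0,u_1\}$. Use the bound on $u_0$ if $o_0\le o_1$, and the bound on $u_1$ otherwise. This gives $C(I+1/m)k_m(o_0)$. The remainder is nonpositive unless $o_0\le(1-\rho_1)e^{1+200\eta}$. In that case, splitting $o_0/e$ proportionally to $\rho_2,\dots,\rho_K$ shows that $k_m(o_0)\le eD_{200}(m)$.

**Lower bound.** Let $q$ attain $D_{1/4}(m)$, with $q_1=0$. The policy $\pi^\circ\propto\rho\vee q$ is optimal at some $w\in[0,1/4]^K$, and $\pi^\circ\ge(\rho\vee q)/2$. Let $j$ be its heaviest arm. If $j\ne1$, the other arms have total mass at least $1/4$. In either case, subadditivity gives $\sum_{i\ne j}k_m(\pi_i^\circ)\ge cD_{1/4}(m)$.

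Sort the arms by decreasing $\pi_i^\circ$ and pair consecutive arms. The lighter members carry at least half of this sum. For each lighter member $i$, set

$$y_i=\tfrac14\min\{1,(m\pi_i^\circ)^{-1/2}\},\qquad d_i=\tfrac14\pi_i^\circ\min\{1,\eta y_i\},$$

and set $y=0$ elsewhere. Obtain $\pi$ from $\pi'=\pi^\circ$ by moving mass $d_i$ to arm $i$ from its partner. Bounding KL by $\chi^2$ gives $G(w,\pi)\le\frac12\sum_iy_id_i$. Also $o_iy_i^2\le1/m$ and $my_id_i\ge ck_m(\pi_i^\circ)$. This proves the lower bound on $\kappa_{\mathrm B}$.

**Summation.** Write $D=D_{1/4}$. If $D(m)<\eta$, then $D(t)\le\sqrt{t/m}\,D(m)$ for $t\le m$. The other values of $D$ lie in $[\eta,K\eta]$, which has $O(L)$ dyadic levels. Hence

$$\sum_{t\le T}\frac{D(t)}t\le CL\max_{m\le T}D(m)\log\frac{eT}m.$$

Theorems 4.1 and 4.2 complete the proof. □

### F.2 Proof of Corollary 5.2

Put $\tilde\rho_1=1-\rho_1$ and $\tilde\rho_i=\rho_i$ for $i\ge2$. Comparison with the midpoint policy and Cauchy–Schwarz give

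$$G(w,\pi)+G(w,\pi')\ge\frac1{2\eta}\sum_i\frac{\Delta_i^2}{\rho_i}\ge\frac1{4\eta}\sum_i\frac{\Delta_i^2}{\tilde\rho_i}.$$

Since $|y_i\Delta_i|\le\sqrt{I|\Delta_i|}$, the numerator is at most $CI^{2/3}\sum_i(\eta\tilde\rho_i)^{1/3}$. Thus $\kappa_{\mathrm B}(m;50)\le C(\eta m)^{1/3}\sum_{i\ge2}\rho_i^{1/3}$.

Conversely, let $\pi'$ be $\rho$ conditioned on the odd arms. Take $w=\nabla\psi(\pi')/\eta\in[0,1/4]^K$, so that $G(w,\pi)=\eta^{-1}\sum_i\Delta_i^2/\rho_i$. For each even $i$, move mass $d_i=(\eta\rho_i/4)^{2/3}m^{-1/3}$ from arm $i-1$ to arm $i$, and put $y_i=(md_i)^{-1/2}$. Set $y=0$ elsewhere. This is admissible for large $m$. The denominator is $2/m$, and the numerator is at least $\frac12\sum_{i\text{ even}}\sqrt{d_i/m}$. Apply (3) with $m=T$, and Theorem 4.2. □

### F.3 Proof of Corollary 5.3

We have $H(m)\asymp\max_{\pi,\pi'\in\mathcal P}\sum_im|\Delta_i|/\sqrt{1+mo_i}$. Since

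$$|y_i|\le\min\{50,\sqrt{I/o_i}\}\le C\Big(I+\frac1m\Big)\frac m{\sqrt{1+mo_i}},$$

it follows that $\kappa_{\mathrm B}(m;50)\le CH(m)$. Taking $w=0$ and $y_i=\mathrm{sign}(\Delta_i)/(2\sqrt{1+mo_i})$ gives $\kappa_{\mathrm B}(m;1/2)\ge cH(m)$. Finally, $H(m)\le C\sqrt{m/T}\,H(T)$ for $m\le T$. Apply (3) with $m=T$, and Theorem 4.2. □
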